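# Data reduction for weighted clustering: the optimal dependence on the spread of the weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In weighted $k$-clustering, each center multiplies its distances by a weight of its own. Feldman and Schulman [SODA'12] constructed core-sets of size $k^{O(k)}d\,\varepsilon^{-2}\log^2 n$ for this problem. With arbitrary weights an exponential dependence on $k$ is unavoidable, whereas with equal weights a nearly linear one suffices.

We determine the whole trade-off between these extremes. Suppose the weights differ by a factor of at most $W\in[1,\infty]$. Let $\Gamma(k,W)$ be the largest product $b_1\cdots b_\ell$ of positive integers with $\sum_i(b_i-1)\le k$ and $b_1b_2^2\cdots b_\ell^\ell\le W$. For weighted $k$-median and $k$-means in doubling dimension $d$, we construct core-sets of size
$$\tilde O\big(k\,\Gamma(k,W)\,d\,\varepsilon^{-2}\log(2\min\{n,W\})\big).$$
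We prove a matching lower bound when $d$ is at least logarithmic in this size.

The price of unequal weights is subpolynomial in $W$, since $\Gamma(k,W)\le\min\{2^k,\exp\sqrt{2\ln(k+1)\ln W}\}$. The construction also covers outlier penalties and the Huber and Tukey losses.

## 1 Introduction

### 1.1 Weighted clustering problems

Let $P$ be a multiset of $n$ points in a metric space $M$, and let $D(p,c)$ be a loss that depends on the distance from $p$ to $c$. A *query* $C$ consists of at most $k$ pairs $(c,w)$, each a center $c\in M$ with a weight $w>0$. Its cost is
$$f_C(P)=\sum_{p\in P}f_C(p),\qquad f_C(p)=\min_{(c,w)\in C}w\,D(p,c).$$
The *spread* of $C$ is the ratio of its largest weight to its smallest, and a *$W$-query* is a query of spread at most $W$. In a mixture model the weights are inverse variances, so the spread measures how much the components differ in scale.

A *$(W,\varepsilon)$-core-set* is a set $A\subseteq P$ with masses $\nu\ge0$ such that
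$$\Big|\sum_{p\in A}\nu(p)f_C(p)-f_C(P)\Big|\le\varepsilon f_C(P)\qquad\text{for every $W$-query }C.$$
The main theorem of Feldman and Schulman [11, Theorem 4.3] provides $(\infty,\varepsilon)$-core-sets of size $k^{O(k)}\varepsilon^{-2}\log^2n$ times a Vapnik–Chervonenkis-type dimension. Ordinary clustering is the case $W=1$.

**Results, in brief.** Write $\Gamma=\Gamma(k,W)$ and $\Lambda=\log_2(2\min\{n,W\})$. Tildes hide powers of the logarithm of the displayed bound. For weighted $k$-median and $k$-means in doubling dimension $d$, the worst-case size of a $(W,\varepsilon)$-core-set is
$$\tilde\Theta\big(k\,\Gamma\Lambda\,d/\varepsilon^2\big).$$
The upper bound is our main theorem, Theorem 4.3. The lower bound is Theorem 5.1. It holds for every $W$, provided $k\ge3$, $\varepsilon$ is below a constant, $d$ exceeds a constant times $\log(k\Gamma\Lambda/\varepsilon)$, and $n\ge(k\Gamma d/\varepsilon)^4$. Three ranges of $W$ illustrate the formula.

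* For $W=k^\omega$ with $\omega$ fixed, the exponent of $k$ in the optimal size is $\min_{j\in\mathbb N}\{\omega/j+(j+1)/2\}$. Spreads $k,k^3,k^6,k^{10}$ thus give sizes proportional to $k^2,k^3,k^4,k^5$. For $W=k^{10}$, earlier methods give $k^{12}$.
* For every finite $W$ the size is bounded independently of $n$, and $\Gamma\le\exp\sqrt{2\ln(k+1)\ln W}$. The constant $2$ is sharp.
* $\Gamma$ reaches its maximum $2^k$ exactly at $W=2^{k(k+1)/2}$. For $W=\infty$, and with the dimension used in [11], Theorem 4.3 replaces $k^{O(k)}$ by $2^kk^{O(1)}$. It also replaces one factor $\log n$ by the logarithm of the core-set size.

In Euclidean space we also obtain the dimension-free size $\tilde O(k^2\Gamma\Lambda/\varepsilon^2)$ and the lower bound $\tilde\Omega(k\Gamma\Lambda/\varepsilon^2)$. We do not close this gap of $k$, and we do not claim optimality in constant dimension.

### 1.2 Literature

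**Sampling.** Sampling by sensitivity is due to Langberg and Schulman [15] and Feldman and Langberg [10]. Braverman et al. [4] made the sample size nearly linear in the total sensitivity, which improves the $\log^2n$ of [11] to $\log n\log\log n$.

Unweighted clustering has total sensitivity $O(k)$ [15, 19]. Hence $W$-queries have total sensitivity $O(kW)$; a comparison of this kind is used for Bregman divergences in [16]. We know of no earlier bound between this linear dependence on $W$ and an exponential dependence on $k$.

**Clustering.** Core-sets for weighted centers on the line were given by Har-Peled [12] and by Feldman, Fiat and Sharir [9]. Har-Peled also proved the lower bound in Table 1. For $W=1$ and the loss $\mathrm{dist}^r$, the optimal size in doubling metrics was found in [7, 8] for $r\le2$, and by Hu, Huang, Li and Xu [13] for $r>2$. Cohen-Addad et al. [6] obtained the optimal $k$-median bound in terms of the VC dimension of balls.

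| Spread | Size | Ref. |
|---|---|---|
| $1$ | $\tilde\Theta(kd/\varepsilon^2)$ | [6, 7, 8] |
| $\infty$ | $k^{O(k)}d\,\varepsilon^{-2}\log^2n$ | [11] |
| $\infty$ | $k^{O(k)}d\,\varepsilon^{-2}\log n\log\log n$ | [11] with [4] |
| $\infty$ | $\Omega(\max\{(k/\varepsilon)\log(n/k),\,2^k\})$ | [12] |
| $W$ | $\tilde O(k^2Wd/\varepsilon^2)$ | [15] with [4] |
| every $W\in[1,\infty]$ | $\tilde\Theta(k\Gamma\Lambda d/\varepsilon^2)$ | this paper |

*Table 1: Core-sets for weighted $k$-median. The upper bounds hold in $\mathbb R^d$, and in finite metrics with $d=\log|M|$.*

**Borrowed ideas.** From [11] we take the plan of descending through nested dense subsets, removing the last one, and repeating. Ball growing is classical [2], and our use of it was suggested by metric Ramsey theory [3]. Rings around an approximate solution are due to Chen [5]. The covering and chaining arguments of Section 4 adapt those of [6, 7, 14]. Section 5 tests a core-set against sign patterns, as in [7], and subtracts opposite queries, as in [13].

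What is new is the function $\Gamma$ and the two arguments that produce it. One is a descent that accounts simultaneously for the centers and the scales that a query uses up. The other is a family of trees on which this accounting is tight.

## 2 Preliminaries

We use the log-log Lipschitz losses of [11, Section 2], and require them to vanish exactly on the diagonal. Thus $D(p,q)=\psi(\mathrm{dist}(p,q))$, where $\psi$ is nondecreasing, $\psi(x)=0$ exactly when $x=0$, and
$$\psi(tx)\le t^r\psi(x)\qquad\text{for all }t\ge1.\tag{1}$$
We may assume $r\ge1$. Hidden constants depend only on $r$, and $K_r$ denotes a sufficiently large such constant.

The function $\phi=\psi^{1/r}$ is nondecreasing and $\phi(x)/x$ is nonincreasing, so $\phi$ is subadditive. Therefore $\rho=D^{1/r}$ is a metric. In Sections 2 and 3, diameters and closed balls refer to $\rho$. Put
$$g_C(p)=f_C(p)^{1/r}=\min_{(c,w)\in C}w^{1/r}\rho(p,c).$$
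A pair attaining the minimum *serves* $p$, with ties broken arbitrarily. We drop the subscript $C$ when it is clear. The *sensitivity* of $p$ is $s(p)=\sup_Cf_C(p)/f_C(P)$, taken over queries of positive cost and **arbitrary** spread.

**Lemma 2.1.** *Suppose $g(q)\le\eta\,g(p)$ with $\eta\le1/2$, and $(c,w)$ serves $q$. Then $\rho(q,c)\le2\eta\,\rho(p,q)$.*

*Proof.* Since $g(p)\le w^{1/r}\rho(p,c)$, we have $\rho(q,c)\le\eta\rho(p,c)\le\eta\rho(p,q)+\eta\rho(q,c)$. ∎

**Definition 2.2.** A *profile* is a possibly empty sequence $(b_1,\dots,b_\ell)$ of positive integers. Its *value* is $\prod_ib_i$, its *demand* is $\sum_i(b_i-1)$, and its *spread* is
$$\prod_{i=1}^\ell b_i^{\,i}=\prod_{i=1}^\ell(b_ib_{i+1}\cdots b_\ell).$$
We let $\Gamma(k,W)$ be the largest value of a profile with demand at most $k$ and spread at most $W$.

Throughout, $\Gamma=\Gamma(k,W)$ and $L=\lceil\log_2(4k\Gamma)\rceil\ge2$. We need two operations on profiles. Neither increases the demand or the spread.

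* *Cutting at $x\ge1$* applies to a profile of value greater than $x$. Keep the shortest prefix of value greater than $x$, and lower its last entry as far as this property allows. The new value lies in $(x,2x]$.
* *Halving* replaces a largest entry $b_i$ by $\lceil b_i/2\rceil$. The value falls by a factor of at most $2$. A profile of value at most $\Gamma$ has at most $L$ entries above $1$, so its demand $u$ falls by at least $u/(2L)$.

**Lemma 2.3.**

*(i) $\min\{\lfloor W\rfloor,k+1\}\le\Gamma\le2^k$, and $\Gamma=2^k$ if and only if $W\ge2^{k(k+1)/2}$. If $\Gamma<2^k$ then $\log_2W\le L^2$.*

*(ii) $\Gamma\le W^{1/j}(k+1)^{(j-1)/2}$ for every integer $j\ge1$. Hence $\Gamma\le\exp\sqrt{2\ln(k+1)\ln W}$.*

*(iii) If $W=k^\omega$ and $\binom j2\le\omega\le\binom{j+1}2$, then $\Gamma\ge W^{1/j}k^{(j-1)/2}/(2j^j)$.*

*(iv) If $W<\infty$, $\Gamma\ge k$ and $V:=Wk/(16L\Gamma^2)\ge1$, then $\Gamma(k,V)\le32L^2\Gamma/k^2$.*

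*Proof.* (i) A profile of length one gives the lower bound. Since $b\le2^{b-1}$, with equality only for $b\le2$, the value is at most $2^k$, and equality requires $k$ twos. If $\Gamma<2^k$, put $j=\lfloor\log_2\Gamma\rfloor+1\le\min\{k,L\}$. The profile of $j$ twos has value above $\Gamma$, so $W<2^{j(j+1)/2}\le2^{L^2}$.

(ii) Every entry is at most $k+1$, so
$$\Big(\prod_ib_i\Big)^j\le\prod_ib_i^{\,i}\cdot\prod_{i<j}b_i^{\,j-i}\le W(k+1)^{j(j-1)/2}.$$
The second bound is trivial for $W=1$. For $1<W<\infty$, take $j=\lceil\sqrt{2\ln W/\ln(k+1)}\,\rceil$.

(iii) Put $x=(\omega-\binom j2)/j\in[0,1]$. Take $b_1=\dots=b_{j-1}=\lceil k/j\rceil$ and $b_j=\lceil\lfloor k^x\rfloor/j\rceil$. The demand is at most $k$, the spread is at most $k^{\binom j2+jx}=W$, and the value is at least $k^{j-1+x}/(2j^j)$.

(iv) Let $G=\Gamma(k,V)$, which is at most $\Gamma$ because $V\le W$. Halve a profile attaining $G$, and prepend two entries $\beta=\lceil k/(4L)\rceil$. The result has demand at most $k$ and value at least $\beta^2G/2$.

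Suppose this value exceeds $\Gamma$, and cut at $\Gamma$. The first two suffix products are at most $2\Gamma$ and $2\Gamma/\beta$, and the remaining ones multiply to at most $V$. (If only one entry remains, use $2\Gamma/\beta\ge1$.) The spread is then at most $4\Gamma^2V/\beta\le W$, contradicting the definition of $\Gamma$. Thus $G\le2\Gamma/\beta^2\le 32L^2\Gamma/k^2$. ∎

## 3 Bounding sensitivities and oscillations

### 3.1 A descent that counts centers and scales

The central lemma finds, in any set, a large subset that has either low sensitivity or very small diameter. Suppose a query makes one point expensive. Each time the descent toward that point shrinks the set by a factor $b_i$, the query must spend about $b_i-1$ centers on the points left behind. Meanwhile the diameter, measured in $D$, falls by a factor of about $b_ib_{i+1}\cdots b_\ell$. These two effects are the demand and the spread of a profile.

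Put $\gamma=1/(8L)$ and $\alpha=18L^2$.

**Algorithm 1:** `Descend`$(Q,G)$. Set $Q_0=Q$. For $i=0,1,\dots$:

1. Put $N_i=4G|Q_i|/|Q|$. If $N_i<1$ or $i=L$, return $Q_i$.
2. For $y\in Q_i$, let $R(y)$ be the least radius at which the ball about $y$ contains at least $(1-\gamma)|Q_i|$ points of $Q_i$. Choose $y$ with $R_i:=R(y)\le2\min_{y'\in Q_i}R(y')$. Put $Z_i=Q_i\cap\mathrm{ball}(y,R_i)$. If $R_i=0$, return $Z_i$.
3. Put $\eta_i=N_i^{-1/r}/(32\alpha)$ and $\tau_i=4\eta_iR_i$. Let $n_i=\max_{x\in Z_i}|Z_i\cap\mathrm{ball}(x,2\tau_i)|$. Either return $Z_i$, which is allowed only if $n_i<|Q_i|/(2k)$, or choose $x\in Z_i$ with
$$|Z_i\cap\mathrm{ball}(x,4\tau_i)|\ge\max\{n_i,\ |Q_i|/(2k)\}.$$
4. Let $j\ge2$ be the least integer with
$$|Z_i\cap\mathrm{ball}(x,(2j+2)\tau_i)|\le(1+\gamma)\,|Z_i\cap\mathrm{ball}(x,2j\tau_i)|.$$
Put $Q_{i+1}=Z_i\cap\mathrm{ball}(x,2j\tau_i)$.

**Lemma 3.1.** *Let $Q\subseteq P$ be nonempty, and let $V\in[1,\infty]$ satisfy $G:=\Gamma(k,V)\le\Gamma$. The output $X$ of `Descend`$(Q,G)$ has $|X|\ge|Q|/(8kG)$. Moreover, one of the following holds, and the run of the algorithm tells us which.*

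*(a) Every $p\in X$ has $s(p)\le\sigma_0:=4(32\alpha)^rG/(\gamma|Q|)=O(L^{2r+1}G/|Q|)$.*

*(b) $\mathrm{diam}(X)^r\le\mathrm{diam}(Q)^r/V$.*

*Proof.* If iteration $i$ passes line 1, then $|Q_i|\ge|Q|/(4G)$. Also $|Z_i|\ge|Q_i|/2$ and $|Q_{i+1}|\ge|Q_i|/(2k)$. This gives the bound on $|X|$.

In line 4 we have $(1+\gamma)^{j-2}\le2k$. Since $1+\gamma\ge2^\gamma$, it follows that $2j\le4+16L^2\le\alpha$. Hence
$$\mathrm{diam}(Q_{i+1})\le2\alpha\tau_i=\tfrac14N_i^{-1/r}R_i\le N_i^{-1/r}\,\mathrm{diam}(Q_i).\tag{2}$$
So (b) holds if the algorithm stops in line 2. It also holds if the algorithm stops in line 1 at $i=t$ with $N_0\cdots N_{t-1}>V$. We show that (a) holds in the remaining cases.

Suppose instead that $f(p)>\sigma_0f(P)$ for some $p\in X$ and some query $C$. For an iteration $i$ that reaches line 3, call $q\in Q_i$ *$i$-cheap* if $g(q)\le\eta_ig(p)$. By Markov's inequality, at most $1/(\eta_i^r\sigma_0)=\gamma|Q_i|$ points of $Q_i$ are not $i$-cheap. So $Z_i$ contains at least $(1-2\gamma)|Q_i|$ points that are $i$-cheap.

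Since $p\in Z_i$ and $\mathrm{diam}(Z_i)\le2R_i$, Lemma 2.1 puts each of these points within $\tau_i$ of its server. Consequently one center serves at most $n_i$ of them.

**Case (i): the algorithm stops in line 3.** The $k$ centers serve at most $kn_i<|Q_i|/2<(1-2\gamma)|Q_i|$ of the $i$-cheap points of $Z_i$. This is a contradiction.

**Case (ii): it stops in line 1 at $i=t$, and $N_0\cdots N_{t-1}\le V$.** For $i<t$, let $E_i$ be the set of pairs $(c,w)\in C$ that serve an $i$-cheap point and satisfy $\rho(c,Q_{i+1})>\tau_i$. Put $b_{i+1}=1+|E_i|$. We establish three facts.

*The sets $E_i$ are disjoint.* Let $i<i'<t$. A center $c$ of $E_{i'}$ serves an $i'$-cheap point $q\in Q_{i+1}$. By Lemma 2.1 and (2),
$$\rho(q,c)\le2\eta_{i'}\cdot2\alpha\tau_i\le\tau_i/8.$$
So this center is not in $E_i$.

*Each $E_i$ is nonempty.* As $R(p)\ge R_i/2$, more than $\gamma|Q_i|$ points of $Q_i$ lie at distance at least $R_i/2$ from $p$. One of them is $i$-cheap. By Lemma 2.1, its server $c$ has $\rho(c,p)\ge(1-2\eta_i)R_i/2$. By (2), and since $\eta_i<1/20$,
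$$\rho(c,Q_{i+1})\ge(\tfrac14-\eta_i)R_i>\tau_i.$$

*We have $|Q_{i+1}|\ge(1-3\gamma)|Q_i|/b_{i+1}$.* An $i$-cheap point of $Z_i$ whose server is not in $E_i$ lies within $2\tau_i$ of $Q_{i+1}$. By line 4 there are at most $(1+\gamma)|Q_{i+1}|$ such points. Each member of $E_i$ serves at most $n_i\le|Q_{i+1}|$ others. Therefore
$$(1-2\gamma)|Q_i|\le(1+\gamma)\,b_{i+1}|Q_{i+1}|,$$
which implies the claim.

By the first two facts, $(b_1,\dots,b_t)$ has demand at most $k$, and all its entries are at least $2$. By the third, and since $(1-3\gamma)^L\ge1/2$,
$$N_i\ge\frac{2G}{b_1\cdots b_i}\qquad(0\le i\le t).\tag{3}$$
The value of the profile exceeds $G$. This follows from (3) if $N_t<1$, and from $2^L>G$ if $t=L$.

Cut the profile at $G$, obtaining length $\ell\le t$ and value $B\in(G,2G]$. By (3), and since $N_i\ge1$ for $i<t$, its spread is
$$\prod_{i=0}^{\ell-1}\frac{B}{b_1\cdots b_i}\le\prod_{i=0}^{\ell-1}N_i\le V.$$
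This contradicts $G=\Gamma(k,V)$. ∎

### 3.2 Partitioning the data

A set of small diameter may have high sensitivity. It is still cheap to sample, because a $W$-query varies little on it. The next definition records both kinds of set.

**Definition 3.2.** Let $T\ge1$. A *$T$-layout* is a partition of $P$ into a part $X_0$ and at most $kT$ further parts, called *cells*, together with scores $\sigma(p)\ge0$. The scores are constant on each cell and sum to at most $T$. For every $W$-query they satisfy
$$f(p)\le\sigma(p)f(P)\quad\text{for }p\in X_0,\qquad |g(p)-g(q)|^r\le\sigma(p)f(P)\quad\text{for $p,q$ in one cell}.$$

In running times, an evaluation of $D$ is one step. The values of $\Gamma(\cdot,\cdot)$ that we use depend only on $k$ and $W$, and we take them as given.

**Theorem 3.3.** *Let $T=K_rL^{2r+5}\Gamma\Lambda$ and $\delta\in(0,1/2)$. With probability at least $1-\delta$, a $T$-layout can be found in time $O(nk^2TL^3\log(kT/\delta))$.*

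*Proof.* We remove sets from $P$ in rounds, and write $Q$ for what remains.

**Case (i): $\Gamma=2^k$ and $W>n$.** In each round, apply Lemma 3.1 to $Q$ with $V=\infty$. Under (a), add $X$ to $X_0$ with score $\sigma_0$. Under (b), $X$ has diameter zero and becomes a cell with score $0$.

The sum of $|X|/|Q|$ over all rounds is at most $1+\ln n$. So there are $O(k\Gamma\Lambda)$ rounds, and the total score is $O(L^{2r+1}\Gamma\Lambda)$.

**Case (ii): otherwise.** By Lemma 2.3(i), $\log(2W)=O(L^2\Lambda)$. To avoid a dependence on $n$, we measure progress by cost instead of cardinality.

Let $\mathrm{OPT}$ be the optimal cost of $k$ centers of weight $1$. In any metric $\rho$, the seeding procedure of [1, Section 5] finds $k$ centers in time $O(nk)$ whose expected cost for the loss $\rho^r$ is $O(\log2k)\,\mathrm{OPT}$. Keep the best of $O(\log(1/\delta))$ runs, and call its centers *anchors*.

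Assign every point to a nearest anchor, let $\lambda(p)$ be its $\rho$-distance to that anchor, and put $\kappa(p)=\lambda(p)^r$. Extend $\kappa$ to sets by summation. With probability at least $1-\delta/2$ we have $\kappa(P)=O(L)\,\mathrm{OPT}$. If $\kappa(P)=0$, then $k$ cells of score zero suffice, so assume $\kappa(P)>0$.

For a $W$-query, $g$ is $w_{\max}^{1/r}$-Lipschitz and $f(P)\ge w_{\min}\mathrm{OPT}$. Hence
$$|g(p)-g(q)|^r\le\Xi\,\rho(p,q)^rf(P),\qquad\text{where }\Xi=O(LW/\kappa(P)).\tag{4}$$
Accordingly, the points of every cell $X$ will receive the score $\Xi\,\mathrm{diam}(X)^r$.

*First phase.* We continue while $\kappa(Q)>2\Gamma\kappa(P)/W$. This condition implies $W>2\Gamma$, so $\Gamma>k$ by Lemma 2.3(i). We claim that a round can find $X\subseteq Q$ with
$$\kappa(X)=\Omega\big(\kappa(Q)/(kL^2\Gamma)\big)\tag{5}$$
that has one of the following properties.

(A) $s(p)=O(L^{2r+3}\Gamma)\,\kappa(p)/\kappa(Q)$ for all $p\in X$.

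(B) $\mathrm{diam}(X)^r=O(L\Gamma/W)\,\kappa(p)$ for all $p\in X$.

Choose an anchor whose points of positive cost in $Q$ form a set $Y$ with $\kappa(Y)\ge\kappa(Q)/k$. Let $\lambda_0$ be a $\kappa$-weighted median of $\lambda$ on $Y$. The subsets $Y^-=\{\lambda\le\lambda_0\}$ and $Y^+=\{\lambda\ge\lambda_0\}$ of $Y$ each have cost at least $\kappa(Y)/2$. Put
$$\eta=\tfrac1{32}(k/\Gamma)^{1/r},\qquad U(y)=Y\cap\mathrm{ball}(y,16\eta\lambda(y)).$$
Call $y\in Y$ *heavy* if $\kappa(U(y))\ge\kappa(Y)/(4k)$.

If $s(p)\le4\eta^{-r}\kappa(p)/\kappa(Y)$ for all $p\in Y^+$, then $X=Y^+$ satisfies (5) and (A).

Otherwise, fix $p\in Y^+$ and a query violating this bound. Call $q\in Y^-$ *cheap* if $g(q)\le\eta\,g(p)\lambda(q)/\lambda(p)$. Any other $q\in Y^-$ has $f(q)>4f(P)\kappa(q)/\kappa(Y)$. So the cheap points have cost at least $\kappa(Y)/4$, and some center $c$ serves a set $F$ of cheap points with $\kappa(F)\ge\kappa(Y)/(4k)$.

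For $q\in F$ we have $\rho(p,q)\le2\lambda(p)$, so Lemma 2.1 gives $\rho(q,c)\le4\eta\lambda(q)$. For $q,y\in F$ it follows that
$$\rho(q,y)\le4\eta(\lambda(q)+\lambda(y))\le8\eta\lambda(y)+4\eta\rho(q,y),$$
and so $q\in U(y)$. Thus every point of $F$ is heavy.

Now take any heavy $y$, and put $U=U(y)$. Then
$$\kappa(U)\ge\frac{\kappa(Q)}{4k^2},\qquad\mathrm{diam}(U)^r\le\frac k\Gamma\,\kappa(y),\qquad\tfrac12\lambda(y)\le\lambda\le\tfrac32\lambda(y)\ \text{ on }U.\tag{6}$$
Let $V=Wk/(16L\Gamma^2)$, so that $k/(\Gamma V)=16L\Gamma/W$. If $V\le1$, then $X=U$ satisfies (B), and it satisfies (5) because $\Gamma>k$.

If $V>1$, apply Lemma 3.1 to $U$. By Lemma 2.3(iv), $G\le32L^2\Gamma/k^2$. Since $\kappa$ is constant on $U$ up to a factor $3^r$, the output has $\kappa(X)=\Omega(\kappa(Q)/(k^3G))$, which gives (5). By (6), alternative (a) gives (A), and alternative (b) gives (B). This proves the claim.

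Sets of type (A) go into $X_0$, with the bound in (A) as their score. Sets of type (B) become cells. For all rounds but the last, use $\kappa(X)/\kappa(Q)\le\ln(\kappa(Q)/\kappa(Q\setminus X))$ and telescope. This gives
$$\sum_{\text{rounds}}\kappa(X)/\kappa(Q)\le1+\ln W.$$
Hence there are $O(kL^2\Gamma\log2W)$ rounds, and the scores of type (A) sum to $O(L^{2r+3}\Gamma\log2W)$. The scores of type (B) sum to $O(\Xi\,\kappa(P)L\Gamma/W)=O(L^2\Gamma)$.

*Second phase.* Now $\Xi\,\kappa(Q)=O(L\Gamma)$. For each anchor that still has points, let $Y$ be the set of these points and put $\bar\kappa=\kappa(Y)/|Y|$. Make cells from the nonempty sets among
$$\{p\in Y:\kappa(p)\le2\bar\kappa\},\qquad\{p\in Y:2^j\bar\kappa<\kappa(p)\le2^{j+1}\bar\kappa\}\quad(1\le j<L).$$
This creates at most $kL$ cells, with total score $O(\Xi\,\kappa(Q))$.

At most $|Y|/k$ points of $Y$ are left. The first cell has at least $|Y|/2$ points, so for each query it contains a point $q$ with $f(q)\le2f(P)/|Y|$. A leftover point $p$ has $\rho(p,q)\le2\lambda(p)$. By (4), we may put $p$ into $X_0$ with score
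$$2^{r-1}\big(2/|Y|+2^r\Xi\,\kappa(p)\big).$$
Over all anchors these scores sum to $O(L\Gamma)$. We have obtained a $T$-layout.

**Running time.** There are three kinds of search, and each is done with random candidates.

* In line 2 of Algorithm 1, any point of an optimal ball is a valid $y$. A uniform candidate lies there with probability at least $1/2$. Keep the candidate with the least $R(y)$.
* In line 3, suppose $n_i\ge|Q_i|/(2k)$. Any point of a ball attaining $n_i$ is a valid $x$, and a uniform candidate from $Z_i$ lies there with probability at least $1/(2k)$. Keep the candidate with the fullest $4\tau_i$-ball, and return $Z_i$ if its count is below $|Q_i|/(2k)$. If $n_i<|Q_i|/(2k)$, either outcome is valid.
* In the first phase, draw candidates from $Y$ in proportion to $\kappa$, and take $X=Y^+$ if none is heavy. If the sensitivity bound for $Y^+$ is false, each candidate lies in $F$ with probability at least $1/(4k)$.

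There are $O(kT)$ rounds, with $O(L)$ searches in each. With $O(k\log(kT/\delta))$ candidates per search, all searches succeed with probability at least $1-\delta/2$. A candidate is evaluated in time $O(n)$, and line 4 takes time $O(nL^2)$. ∎

**Remark.** A point of a cell $X$ satisfies $f(p)\le2^{r-1}(1/|X|+\sigma(p))f(P)$. So the total sensitivity with respect to $W$-queries is $O(kT)$. This bound extends to any symmetric loss that vanishes exactly on the diagonal and satisfies the weak triangle inequality of [11], since such a loss is within a constant factor of a power of a metric [17].

## 4 Data reduction for queries of spread $W$

**Definition 4.1.** Let $d\ge1$. We distinguish three types of problem, indexed by $\theta$.

* $\theta=0$: $(M,\mathrm{dist})$ has doubling dimension at most $d$.
* $\theta=1$: the sets $\{p:D(p,c)\le t\}$ cut at most $|S|^d$ subsets out of any finite $S\subseteq M$ with $|S|\ge2$. In the notation of [11], one may take $d=\dim(M,D,1)\le\dim(M,D,k)$.
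* $\theta=2$: $M$ is a Euclidean space of any dimension, and $d=1$.

Put $a=\max\{0,\,1-(2-\theta)/r\}\le1$. In particular, $a=0$ when $\theta=0$ and $r\le2$, and when $\theta=r=1$.

**Lemma 4.2.** *Let $S$ consist of at most $N$ points, $N\ge2$, with positive scores $\sigma$. Let $[x]$ denote $x$ clipped to an interval $[u_-,u_+]$, where $0<u_-\le u_+\le N^2u_-$. For $\eta\in(0,1]$, the queries can be divided into*
$$\exp\big(O(kd\,\eta^{-\theta}\log(2/\eta)\log N)\big)$$
*classes so that, for each $p\in S$, the number $[g_C(p)/\sigma(p)^{1/r}]$ varies within a class by a factor of at most $e^\eta$.*

*Proof.* Clipping commutes with minima, so it suffices to classify single pairs $(c,w)$. By rescaling $\eta$, it also suffices to obtain the factor $e^{O(\eta)}$ for $\eta\le1/2$. By (1), if two distances agree within some factor, so do their images under $\phi$. When $\theta=1$, replace $\mathrm{dist}$ by $\rho$ and $\phi$ by the identity; this leaves $D$ unchanged.

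First let $\theta\le1$. Let $z\in S$ be nearest to $c$, and put
$$t=\mathrm{dist}(z,c),\qquad S'=\{p\in S:\mathrm{dist}(p,z)\le t/\eta\},\qquad R=\max_{p\in S'}\mathrm{dist}(p,z).$$
Record $z$, $S'$, and whether $R\le\eta t$. There are at most $2N^2$ possible records. Outside $S'$ we have $\mathrm{dist}(p,c)=(1\pm\eta)\,\mathrm{dist}(p,z)$. If $R\le\eta t$, then $\mathrm{dist}(p,c)=(1\pm\eta)t$ on $S'$.

Otherwise $\eta R\le t<R/\eta$, and the distances from $c$ to $S'$ lie in $[\eta R,2R/\eta]$. We determine them up to a factor $e^{O(\eta)}$ by recording more.

* If $\theta=0$, cover the ball of radius $R/\eta$ about $z$ by $(2/\eta)^{O(d)}$ balls of radius $\eta^2R$. Record one that contains $c$.
* If $\theta=1$, take the $O(\eta^{-1}\log(2/\eta))$ radii $\eta Re^{j\eta}$ in $[\eta R,2R/\eta]$. Record the intersection of $S$ with the ball of each radius about $c$. Each intersection has at most $N^d$ possibilities.

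In all cases the record determines a vector $v\ge0$ with the following property. Up to a factor $e^{O(\eta)}$, the number $w^{1/r}\rho(p,c)$ equals $x_1v_p$ on $S'$ and $x_2v_p$ outside $S'$, for scalars $x_1,x_2\ge0$ depending on $(c,w)$.

Finally, record the integers $\lfloor\eta^{-1}\ln[x_iv_p/\sigma(p)^{1/r}]\rfloor$, with $i=1$ on $S'$ and $i=2$ outside it. Each is monotone in $x_i$ and takes $O(\eta^{-1}\log N)$ values. So together they have $O((N\eta^{-1}\log N)^2)$ possibilities. This proves the lemma for $\theta\le1$. For $\theta=0$ it gives the stronger count $\exp O(d\log(2/\eta)+\log N)$ per center.

For $\theta=2$ we use the theorem of Narayanan and Nelson [18]. It provides a map from $M$ to $\mathbb R^{O(\eta^{-2}\log N)}$ that preserves $\|p-c\|$ within a factor $1+\eta$, for all $p\in S$ and all $c\in M$. Apply the stronger count in the target space. ∎

**Algorithm 2:** `CoreSet`$(P,k,W,\varepsilon,\delta)$.

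1. Compute a $T$-layout by Theorem 3.3, with failure probability $\delta/2$.
2. In every nonempty part $X$, including $X_0$, add $1/(k|X|)$ to each score. Write $\sigma(X)$ for the new total score of $X$.
3. Let $m$ be the least positive integer with
$$m\ge K_r\,\varepsilon^{-2}L_*^3\,k^a\big(kd\log N+\log(1/\delta)\big).$$
Here $N=\lceil10mT\rceil$, and $L_*=L$ if $\theta\le1$, while $L_*=\log N$ if $\theta=2$.
4. From each nonempty part $X$, draw $m_X=\lceil m\sigma(X)\rceil$ independent points with probabilities $\sigma(p)/\sigma(X)$. Each draw of $p$ contributes mass $\sigma(X)/(m_X\sigma(p))$. Return the drawn points $A$ with their masses $\nu$.

**Theorem 4.3.** *Let $(M,D)$ be of type $\theta$, let $W\in[1,\infty]$, and let $\varepsilon,\delta\in(0,1/2)$. The output of Algorithm 2 has the following properties.*

*(i) Its size is*
$$|A|\le5mT=\tilde O\Big(\frac{k^a\,\Gamma(k,W)\,\log(2\min\{n,W\})}{\varepsilon^2}\,\big(kd+\log(1/\delta)\big)\Big).$$
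*For $\theta\le1$ the hidden factor is $O(L^{2r+8}\log N)$.*

*(ii) With probability at least $1-\delta$, $(A,\nu)$ is a $(W,\varepsilon)$-core-set.*

*(iii) The running time is $O(nk^2TL^3\log(kT/\delta)+mT\log n)$, where $T=\tilde O(\Gamma\Lambda)$ up to powers of $\log 2k$.*

*Proof.* After line 2 the total score is at most $3T$. So the number of draws is at most $3mT+kT+1\le5mT$. This gives (i), and (iii) follows from Theorem 3.3. We prove (ii) for a fixed valid layout.

*Normalization.* Queries of cost zero are estimated exactly. After rescaling weights, we may let $C$ range over the $W$-queries with $f_C(P)=1$. Put $u_C=g_C/\sigma^{1/r}$.

On $X_0$ we have $0\le u_C\le1$. On a cell $X$, the function $u_C$ varies by at most $1$, and $\min_Xu_C^r\le1/\sigma(X)\le k$. Therefore
$$u_C\le u_+:=2k^{1/r},\qquad|u_C(p)-u_C(q)|\le1\quad\text{for $p,q$ in the same part}.\tag{7}$$
If the $i$th draw $p_i$ comes from $X$, put $\mu_i=\sigma(X)/m_X$. Then $\mu_i\le1/m$ and $\sum_i\mu_i\le3T$. The estimated cost is $\sum_i\mu_iu_C(p_i)^r$, which has mean $1$. Let $Z$ be the supremum over $C$ of its absolute error. This is a bounded random variable.

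*Symmetrization.* Let $t=\lceil\ln(2/\delta)\rceil$, and write $\|\cdot\|_t$ for the $L^t$ norm. Let $(p_i')$ be an independent copy of the sample, with error $Z'$, and let $\xi_i$ be independent uniform signs. Jensen's inequality and the exchangeability of $p_i$ and $p'_i$ give
$$\|Z\|_t\le\Big\|\sup_C\Big|\sum_i\xi_i\mu_i\big(u_C(p_i)^r-u_C(p_i')^r\big)\Big|\Big\|_t.$$
Replace $u_C$ by $\max\{u_C,u_-\}$, where $u_-=(mT)^{-1/r}$. This preserves (7) and changes the sum by at most $3/m$. For the clipped functions put
$$z_i(C)=\mu_i\big(u_C(p_i)^r-u_C(p_i')^r\big),\qquad y_i=\max\{u_C(p_i),u_C(p_i')\}.$$
With $\Phi=5+Z+Z'$, we have
$$\sum_i\mu_iy_i^r\le\Phi,\qquad|z_i(C)|\le r\mu_iy_i^r\min\{1,1/y_i\}.\tag{8}$$
The second inequality uses (7), since $p_i$ and $p'_i$ lie in the same part.

*Chaining.* Fix both samples; together they contain at most $N$ points. Apply Lemma 4.2 with $\eta_j=2^{-j}$ for $0\le j\le J=\lceil\log_2m\rceil$. In every class that contains a normalized $W$-query, fix one such query. Let $C_j$ be the one chosen in the class of $C$ at level $j$. Then
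$$z(C)=z(C_0)+\sum_{j=1}^J\big(z(C_j)-z(C_{j-1})\big)+\big(z(C)-z(C_J)\big).$$
The last vector has $\ell_1$ norm $O(\Phi/m)$.

Consider the vector at level $j$, where level $0$ means $z(C_0)$. By the definition of the classes, its $i$th coordinate is $O(\mu_i\eta_jy_i^r)$. By (8), applied to the chosen queries, this coordinate is also $O(\mu_iy_i^{r-1})$. So the squared Euclidean norm of the vector is
$$O(\Phi/m)\max_{0<y\le u_+}y^r\min\{\eta_j,1/y\}^2=O(\Phi/m)\min\{\eta_j^\theta k^a,\ \eta_j^2k\}.$$
For the first term of the minimum we used $\min\{\eta,1/y\}^2\le\eta^\theta\min\{1,1/y\}^{2-\theta}$.

The logarithm of the number of vectors at level $j$ is $O(kd\,\eta_j^{-\theta}(j+1)\log N)$. For $e^{H}$ vectors $x$ of norm at most $\beta$, Hoeffding's inequality and a union bound give $\|\max_x|\langle\xi,x\rangle|\|_t=O(\beta\sqrt{H+t})$. The levels therefore contribute
$$O\Big(\sqrt{\Phi\,(kd\log N+t)/m}\Big)\sum_{j=0}^J\sqrt{(j+1)\min\{k^a,\ 2^{-(2-\theta)j}k\}}.$$
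For $\theta\le1$, the terms with $j>L$ are at most $\sqrt{(j+1)2^{L-j}}$. For $\theta=2$, there are $O(\log N)$ terms. In both cases the sum is $O(L_*^{3/2}k^{a/2})$.

Now take the $L^t$ norm over the samples. By the choice of $m$,
$$\|Z\|_t\le O(\varepsilon K_r^{-1/2})\sqrt{5+2\|Z\|_t}+O(1/m)\,(5+2\|Z\|_t).$$
For large $K_r$ this implies $\|Z\|_t\le\varepsilon/e$. Markov's inequality gives $\Pr[Z>\varepsilon]\le e^{-t}\le\delta/2$. ∎

## 5 A matching lower bound

**Theorem 5.1.** *Let $D=\mathrm{dist}^r$, $k\ge3$, $W\in[1,\infty]$ and $\varepsilon\le2^{-r-5}$. Let $d_0\ge1$ be an integer, and let $n\ge(k\Gamma d_0/\varepsilon)^4$.*

*(i) There are a finite metric space with $\log|M|=O(d_0\log(1/\varepsilon)+L+\log\Lambda)$ and a multiset of $n$ points in it for which every $(W,\varepsilon)$-core-set has size*
$$\Omega\Big(\frac{k\,\Gamma\Lambda\,d_0}{L^4\varepsilon^2}\Big).$$

*(ii) For $d_0=1$, the same bound holds in a Euclidean space of sufficiently high dimension.*

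A finite metric is of types $0$ and $1$ with $d=O(\log|M|)$. So for $d\ge K_r\log(k\Gamma\Lambda/\varepsilon)$ we may take $d_0=\Theta(d/\log(1/\varepsilon))$. Part (i) then matches Theorem 4.3, up to polylogarithmic factors, whenever $a=0$.

*Proof.* *The profile.* Put $k'=\lceil k/(2L)\rceil\le k-2$. Take a profile attaining $\Gamma$ with no entry $1$, and halve it three times. Its value is now $B^*\ge\Gamma/8$, and its demand is at most $k-k'-2$. If $B^*<2L$, replace it by the empty profile. Otherwise cut it at $B^*/(2L)$.

The resulting profile $(b_1,\dots,b_\ell)$ has length $\ell\le L$ and value $B\ge\Gamma/(16L)$. Put $B_i=b_i\cdots b_\ell$. Cutting divided each surviving suffix product by at least $L$. Therefore
$$W_1:=\prod_{i=1}^\ell(LB_i)\le\min\{W,\,2^{L^2}\}.$$
Put $U=2B$, and let $J\ge1$ be the largest integer with $U^{2(J-1)}\le\min\{W/W_1,\sqrt n\}$. Then $J\le\Lambda$ and $2LJ\ge(\Lambda-1)/2-L^2$. Hence $J=\Omega(\Lambda/L^2)$.

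*The tree.* Take a tree of depth $\ell$ whose vertices at depth $i-1$ have $b_i$ children. Label the vertices at depth $i$ by $t_i=\prod_{i'>i}(LB_{i'})$, so that $t_0=W_1$ and $t_\ell=1$. Make copies $j=0,\dots,J-1$ of this tree, and multiply the labels of copy $j$ by $U^{2j}$.

For $j=1,\dots,J-1$ in turn, join copy $j$ to the tree formed from the earlier copies, under a new root labeled $U^{2j}W_1$. Finally, join the result to a single leaf $o$ of label $0$, under a root labeled $U^{2(J-1)}W_1$. Labels never increase downward.

The leaf $o$ is one point. Every other leaf, of label $t$ say, holds a *block* of points of diameter at most $2t^{1/r}$. Points in different leaves are at distance $2t^{1/r}$, where $t$ is now the label of their lowest common ancestor. This defines a metric.

*The blocks.* We describe a block of label $1$; the others are scaled copies. Let $H$ be the largest power of two with $H\le(2^{r+5}\varepsilon)^{-2}$. A block contains $n_0=k'd_0H$ *clients*. They are arranged in $k'$ groups, each consisting of $d_0$ rows of length $H$.

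Call a sign vector $z$ on a group *admissible* if on every row it equals a row of the $H\times H$ Hadamard matrix, up to sign. For each admissible $z$, add a *site* at distance $1$ from the clients $p$ of that group with $z_p=1$. All other distances in the block are $2$. Thus $|M|\le1+JB(n_0+k'(2H)^{d_0})$, as required.

The data consists of the clients, where those of copy $j$ have multiplicity $\mu_j=U^{J-1-j}$. Their total multiplicity is at most $2n^{1/4}Bn_0\le n$. Add copies of $o$ to reach $n$ points.

*The queries.* Fix a block $x$ in copy $j$, and choose admissible signs $z$ on each of its groups. The query $C_z$ has the following centers.

* The $k'$ corresponding sites, with weight $U^{-2j}$.
* For $1\le i\le\ell$, one point under each sibling of the depth-$i$ vertex on the path to $x$ in copy $j$, with weight $1/(U^{2j}t_{i-1})$.
* If $j>0$, one point of copy $0$, with weight $1/(U^{2j}W_1)$.
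* The point $o$, with weight $1/(U^{2(J-1)}W_1)$.

There are at most $k$ centers, and the spread is at most $U^{2(J-1)}W_1\le W$. Only the sites depend on $z$. Each of the other centers charges exactly $2^r$ to the clients of $x$, so it never undercuts a site.

Each of the following four sets costs at most $2^rn_0\mu_j$.

* The block $x$ itself.
* The rest of copy $j$. The siblings at depth $i$ hold at most $B_i$ blocks, whose clients each pay at most $2^r/(LB_i)$. There are at most $L$ depths.
* The copies $i<j$. Their clients pay at most $2^rU^{2(i-j)}$ and have multiplicity $\mu_jU^{j-i}$, and $B\sum_{v\ge1}U^{-v}\le1$.
* The copies $i>j$. Their clients pay at most $2^r$ and have multiplicity $\mu_jU^{j-i}$.

Hence $f_{C_z}(P)\le2^{r+2}n_0\mu_j$.

*Proof of (i).* Let $\nu(p)$ be the total mass that a core-set places at location $p$. Passing from $C_z$ to $C_{-z}$ changes no cost outside $x$. It changes the cost of a client $p$ of $x$ by $\zeta z_p$, where $\zeta=2^r-1\ge1$. Subtracting the two core-set guarantees gives
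$$\zeta\,\Big|\sum_{p}z_p(\nu(p)-\mu_j)\Big|\le2^{r+3}\varepsilon\,n_0\mu_j,\tag{9}$$
where the sum is over the clients of $x$.

If the core-set omits $v$ clients of a row, then $\nu-\mu_j$ has Euclidean norm at least $\mu_j\sqrt v\ge\mu_jv/\sqrt H$ on that row. By Parseval's identity, some signed Hadamard row has at least this inner product with it. Choose $z$ accordingly on every row. Then (9) shows that at most $2^{r+3}\varepsilon\sqrt H\,n_0\le n_0/2$ clients of $x$ are omitted.

This holds for all $JB$ blocks. So the core-set has at least $JBn_0/2$ points, which is the stated bound.

*Proof of (ii).* Let the clients of a block be orthonormal vectors $e_p$. For every sign vector $z$ on a group, let the site be $H^{-1/2}\sum_pz_pe_p$. A block of label $t$ is scaled to lie on a sphere of radius $t^{1/r}$, and different blocks use orthogonal subspaces.

Give each tree edge from label $t$ down to label $t'$ a new orthogonal vector of squared length $2t^{2/r}-2(t')^{2/r}$. Translate each leaf by the sum of the vectors on its path. Translate each block of label $t$ by one more orthogonal vector, of length $t^{1/r}$. Points whose lowest common ancestor has label $t$ are then at distance $2t^{1/r}$, as before.

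In units of its block, a client is at squared distance $2-2z_p/\sqrt H$ from its own group's site, and at squared distance $2$ from the other sites. So (9) holds with
$$\zeta\ge2^{r/2}-(2-2/\sqrt H)^{r/2}\ge1/(2\sqrt H).$$
Let $z_p$ be the sign of $\nu(p)-\mu_j$. Then at most $2^{r+4}\varepsilon\sqrt H\,n_0\le n_0/2$ clients of $x$ are omitted, and we conclude as in (i). ∎

## 6 Applications

### 6.1 Weighted $k$-median and $k$-means

Here $D=\mathrm{dist}^r$ with $r=1$ or $r=2$. Type $0$ covers $\mathbb R^d$ under any norm, and finite metrics with $d=O(\log|M|)$. It has $a=0$, so the core-set size is $\tilde O(k\Gamma\Lambda d/\varepsilon^2)$. Type $2$ gives $\tilde O(k^2\Gamma\Lambda/\varepsilon^2)$ in Euclidean space. For finite $W$, this last size is bounded independently of both $n$ and the dimension.

For fixed $\omega$ with $\binom j2\le\omega\le\binom{j+1}2$, Lemma 2.3(ii) and (iii) give
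$$k\,\Gamma(k,k^\omega)=\Theta_\omega\big(k^{\omega/j+(j+1)/2}\big).$$
The optimal exponent of $k$ is therefore piecewise linear in $\omega$, with breakpoints at the triangular numbers. If instead $\omega\to\infty$ and $\omega=k^{o(1)}$, then $j\sim\sqrt{2\omega}$ and $\ln j=o(\ln k)$. The same two estimates then give
$$\ln\Gamma(k,W)=(1+o(1))\sqrt{2\ln k\,\ln W}.$$

### 6.2 Outliers and M-estimators

For a fixed penalty $h$, the loss $\min\{h,\mathrm{dist}^r\}$ satisfies (1). The Huber and Tukey losses are nondecreasing concave functions of $\mathrm{dist}^2$ that vanish at $0$, so they satisfy (1) with $r=2$.

Theorem 4.3 therefore applies to the outlier-resistant losses of [11, Section 5]. In doubling dimension $d$, weighted $k$-median and $k$-means with outlier penalties, and weighted Huber and Tukey clustering, all have $(W,\varepsilon)$-core-sets of size $\tilde O(k\Gamma\Lambda d/\varepsilon^2)$.
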